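# What Rank Six Certifies: $n$-View Essential Matrices and Cameras in Curved Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zhang and Lerman screen cameras in Structure from Motion by fitting a 6-dimensional subspace to the columns of the $n$-view essential matrix. We ask what an exact fit certifies. Consider a symmetric matrix with zero diagonal blocks and essential off-diagonal blocks, in which every image has at least three distinct epipoles. We prove that, apart from one six-camera pattern, it has rank six if and only if it comes, up to one scalar per camera, from calibrated cameras in Euclidean, spherical or hyperbolic space. Neither restriction on the epipoles can be dropped. A scalar computed from any one non-collinear triple gives the sign of the curvature. Under a conditioning assumption involving four non-coplanar cameras, the classification is Lipschitz stable, block by block, with constants independent of $n$. For every connected viewing graph with at least four cameras, we also find the dimension of the set of measurements that can be scaled and completed to such a rank-six matrix. For parallel rigid graphs it exceeds the Euclidean dimension by exactly one.

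## 1. Introduction

Global methods for Structure from Motion (SfM) begin with essential matrices estimated separately for pairs of images. When these are exact and suitably scaled, they form a $3n\times 3n$ matrix $E$ of rank at most six [3]. Yu, Zhang and Lerman [1] turned this fact into a problem of robust subspace recovery (RSR). They scale the measured blocks, fill in the missing ones with essential matrices, and fit a 6-subspace to the columns with their subspace-constrained Tyler's estimator. Cameras whose columns lie far from the subspace are removed.

The theory of this estimator [2] gives conditions for recovering a subspace. It leaves open a question that comes first: *what do we know about cameras whose columns do lie on a 6-subspace?*

Several results bear on this question. Kasten et al. [4] showed that rank six, with conditions on the signature and the block rows, characterizes non-collinear *projective* cameras; see also [6]. For calibrated cameras, they showed by example that projective consistency of essential blocks is not enough [5]. Their Euclidean characterization has two more conditions: the eigenvalues occur in opposite pairs, and a certain combination of eigenvectors consists of $n$ rotation blocks. For three views, Martyushev [7] found polynomial conditions. Duff et al. [8] recently showed that one sextic, together with cubics and quartics, locally defines the compatible triples. These works describe the Euclidean matrices, but do not classify the other matrices that pass the rank test.

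The closest idea comes from self-calibration. Kruppa's equations do not force the dual absolute quadric to be degenerate, and this creates spurious solutions [9], [10, Ch. 19]. A nondegenerate quadric of the appropriate signature defines a spherical or hyperbolic metric, by the classical construction of Cayley and Klein. We take both observations from the literature.

This work shows that curvature is all that the rank test misses, provided each image has three distinct epipoles and one six-camera pattern is excluded. In this setting the eigenvalue pairing of [5] is automatic. Up to one scalar per camera, the $n$ rotation conditions reduce to a single equation. We prove that the hypotheses are sharp and, for well-conditioned non-coplanar cameras, that the classification is stable uniformly in $n$.

We then return to the procedure of [1]. Under general-position hypotheses, we show that exact inlier columns force every *removed* camera to agree with all the retained ones. We also count the errors that scaling and completion can conceal on a connected viewing graph. The count comes from the rigidity theory of molecules [11].

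In what follows, §2 introduces curved cameras, §3 states the classification and its stability, §4 gives the applications, and §5 concludes. All proofs are in the supplementary material.

## 2. Cameras in Constant Curvature

### 2.1. Notation

We write $[t]_\times$ for the matrix of $x\mapsto t\times x$, $\|\cdot\|$ for the spectral norm, and $\sigma_k$ for the $k$-th largest singular value. A real $3\times3$ matrix is *essential* if its singular values are $(s,s,0)$ with $s>0$.

A symmetric $E\in\mathbb R^{3n\times3n}$ is *admissible* if $E_{ii}=0$ and $E_{ij}$ is essential for $i\ne j$. The *epipole* $e_{ij}$ of camera $j$ in image $i$ is the unit vector, taken up to sign, with $e_{ij}^\top E_{ij}=0$. For sets of cameras $S,T$, the corresponding block submatrix is $E_{ST}$.

### 2.2. Formulation of the Model

We say that $E$ has *constant curvature* if

$$
E_{ij}=a_ia_j\,R_iN_i\,[t_i-t_j]_\times\,N_jR_j^\top,\qquad N_i=(I+\kappa\,t_it_i^\top)^{1/2},\tag{1}
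$$

for some $\kappa\in\mathbb R$, $a_i\neq0$, $R_i\in SO(3)$ and $t_i\in\mathbb R^3$ with $1+\kappa\|t_i\|^2>0$. It is *flat* if (1) holds with $\kappa=0$. This is the usual Euclidean formula, with factors $a_i$ that no rank condition can detect. By rescaling the $t_i$, we can always take $\kappa\in\{-1,0,1\}$.

To explain the terminology, let $Q_\kappa=\operatorname{diag}(1,1,1,\kappa)$. The cameras $P_i=R_iN_i^{-1}[\,I\mid -t_i\,]$ satisfy $P_iQ_\kappa P_i^\top=I$, and (1) lists their fundamental matrices. For $\kappa=1$, the kernel of $P_i$ is a point of the sphere $S^3$, up to sign, and its rows are an orthonormal frame at that point. For $\kappa=-1$ the same holds in hyperbolic space.

When the $t_i$ are distinct, (1) is admissible and has rank at most six for every $\kappa$. Each pair of images then has an exact Euclidean relative pose. However, one of the two rotations encoded by $E_{ij}$ is parallel transport along the baseline. By the Gauss–Bonnet theorem, these rotations compose around a triangle to a rotation by $|\kappa|$ times its area.

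### 2.3. Reading the Curvature from Three Views

Let $\hat E_{ij}=\sqrt2\,E_{ij}/\|E_{ij}\|_F$, and define

$$
\Delta_{ijk}=4-\|\hat E_{ij}\hat E_{jk}\|_F^2-\|\hat E_{jk}\hat E_{ki}\|_F^2-\|\hat E_{ki}\hat E_{ij}\|_F^2-\operatorname{tr}\big[(\hat E_{ij}\hat E_{jk}\hat E_{ki})^2\big].\tag{2}
$$

This number does not depend on the scales or signs of the blocks. After clearing denominators it has the same multidegree as the sextic of [7, 8], and we do not claim it as a new constraint on triples. We will use its sign.

## 3. Theory

Throughout, $E$ is admissible and $n\ge4$. The first two assumptions can be read directly from its blocks.

**Assumption 1:** Every image has at least three distinct epipoles.

**Assumption 2:** If $n=6$, some image has at least four distinct epipoles.

**Meaning of the assumptions:** For actual cameras, Assumption 1 fails only if all centers lie on at most two lines through one of the centers. Assumption 2 additionally excludes the six vertices of a complete quadrilateral. Other coplanar configurations are allowed.

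**Theorem 1.** *Under Assumptions 1 and 2, $\operatorname{rank}E=6$ if and only if $E$ has constant curvature. In that case:*

*(a) For every triple with $e_{ij}\neq e_{ik}$, we have $\operatorname{sign}\Delta_{ijk}=\operatorname{sign}\kappa$. In particular, $E$ is flat if and only if $\Delta_{ijk}=0$ for one such triple.*

*(b) The nonzero eigenvalues of $E$ occur in opposite pairs.*

Thus one Euclidean triangle makes the whole matrix Euclidean. The eigenvalue pairing, in contrast, gives no information about curvature.

**Sharpness:** The classification fails near every non-collinear Euclidean configuration that the assumptions exclude.

**Proposition 1.** *Let $E$ be flat, with distinct centers that are not all collinear. If Assumption 1 or 2 fails, then $E$ is a limit of admissible rank-six matrices that do not have constant curvature.*

**Stability:** Measured matrices are only close to rank six. For a quantitative statement we fix four anchor cameras $T=\{1,2,3,4\}$ and a number $\tau>0$.

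**Assumption 3:** All blocks satisfy $\|E_{ij}\|\le1$, and

$$
\|E_{ab}\|\ge\tau\ \ (a\ne b\in T),\qquad|\det(e_{12},e_{13},e_{14})|\ge\tau,\qquad\sigma_3(E_{iT})\ge\tau\ \ (1\le i\le n).
$$

For Euclidean cameras with $a_i=1$ and centers in a set of diameter one, this holds with $\tau$ depending only on a positive lower bound for the volume of the anchor tetrahedron.

**Theorem 2.** *For each $\tau>0$ there is $C=C(\tau)$, independent of $n$, with the following property. Let $E$ satisfy Assumption 3, let $M$ be symmetric of rank at most six, and put*

$$
\varepsilon_{ij}=\max_{k,l\in T\cup\{i,j\}}\|E_{kl}-M_{kl}\|,
$$

*where $k=l$ is allowed. Then there are a matrix $E'$ of constant curvature and a flat matrix $E''$ such that, for all $i,j$,*

$$
\|E_{ij}-E'_{ij}\|\le C\varepsilon_{ij},\qquad\|E_{ij}-E''_{ij}\|\le C\big(\varepsilon_{ij}+|\Delta_{123}|\big).
$$

If an RSR method returns a 6-subspace with orthogonal projector $\Pi$, one may take $M=\Pi E\Pi$. The bound for a pair uses only the residuals among that pair and the anchors.

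The term $|\Delta_{123}|$ is necessary. Indeed, $\Delta_{123}$ is bounded, is Lipschitz on blocks of norm at least $\tau/2$, and vanishes on flat matrices. Hence, under Assumption 3 and in the norm $\max_{ij}\|E_{ij}\|$,

$$
\operatorname{dist}(E,\text{flat})\ \asymp_\tau\ \operatorname{dist}(E,\text{symmetric of rank}\le6)+|\Delta_{123}|.
$$

## 4. Applications to Structure from Motion

We consider the removal step of [1] in §4.1, and the scaling and completion steps in §4.2.

### 4.1. Camera Removal

The noiseless RSR model assumes that the inlier columns lie exactly on a subspace. The symmetry of $E$ makes this a strong condition on the other columns too.

**Theorem 3.** *Let $L\subset\mathbb R^{3n}$ be a 6-subspace, and let $S$ be the set of cameras whose three columns lie in $L$. Suppose that $S\neq\emptyset$ and $E_{SS}$ satisfies Assumptions 1 and 2. Then $E_{SS}$ has the form (1).*

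*Suppose also that the centers in this representation lie on no quadric surface, and that every other image has at least two distinct epipoles of cameras in $S$. Then there is a $3n\times3n$ matrix $E'$ of constant curvature such that*

$$
E_{ij}=E'_{ij}\quad\text{whenever } i\in S\text{ or }j\in S.
$$

*Moreover, $j\notin S$ if and only if $E_{jk}\ne E'_{jk}$ for some $k$.*

Ten generic centers lie on no quadric. So ten retained cameras can suffice to give each removed camera a pose that explains all of its measurements with them. In this setting, screening detects the endpoints of wrong *pairs*.

Curvature can also arise from an ordinary calibration error, as Sturm's critical configuration [9] shows. Let $\|t_i\|=r$, and let all optical axes pass through the origin. Then $R_iN_i=KR_i$ with $K=\operatorname{diag}(1,1,\sqrt{1+\kappa r^2})$, so (1) is the Euclidean matrix computed with a wrong focal length. If the true focal length is $\rho$ times the assumed one, then $\kappa=(\rho^2-1)/r^2$. With these scales every column is an exact inlier. For $\rho\neq1$, the error is detected by (2), and its direction by the sign of (2).

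### 4.2. Incomplete Viewing Graphs

Let $G$ be a connected simple graph on $n\ge4$ cameras. A *measurement* on $G$ is one essential matrix per edge, each given up to a nonzero scalar. Let $\mathcal Y_6(G)$ consist of the measurements that can be scaled and completed to an admissible rank-six matrix satisfying Assumptions 1 and 2. Let $\mathcal Y_0(G)$ be the subset for which such a completion can be flat. Both sets are semialgebraic.

For a partition $\mathcal P$ of the vertices, let $m(\mathcal P)$ count the edges between different parts, and put

$$
\operatorname{def}(G)=\max_{\mathcal P}\big\{6(|\mathcal P|-1)-5m(\mathcal P)\big\}.
$$

For generic centers $t_i$, let $p(G)$ be the dimension of the space of *parallel redrawings*. These are the tuples $(v_i)\in(\mathbb R^3)^n$ with $v_i-v_j\in\mathbb R(t_i-t_j)$ on every edge. The graph is *parallel rigid* if $p(G)=4$. The pipeline [12] used in [1] works with such graphs.

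**Theorem 4.** *For every connected simple graph $G$ on $n\ge4$ vertices,*

$$
\dim\mathcal Y_6(G)=6n-6-\operatorname{def}(G),\qquad\dim\mathcal Y_0(G)=6n-3-p(G).
$$

*If $G$ is parallel rigid, these dimensions are $6n-6$ and $6n-7$.*

The difference counts the independent errors that can pass the rank test. Once $G$ is parallel rigid, this number is one, and adding edges does not reduce it. On a cycle with $n\ge6$, the dimensions are $5n$ and $5n-3$. Since each essential matrix has five degrees of freedom, the rank test then imposes no equation at all.

## 5. Conclusions

Outside an explicit set of degenerate epipole patterns, an admissible matrix has rank six exactly when it comes from a space of constant curvature. One further scalar tests whether that space is Euclidean. These results are theoretical, and we have not measured how much of the error in real datasets is of this form.

Three directions remain open:

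- Extending Theorem 2 to coplanar centers.
- Classifying rank-six matrices with nonzero diagonal blocks. One example is $[t_i-Ht_j]_\times H$ with $H$ a half-turn, which models matching through a symmetry of the scene.
- Using $\Delta_{ijk}$ within a robust screening algorithm.

---

# Supplementary Material

## A. Preliminaries

A *camera* is a matrix $P\in\mathbb R^{3\times4}$ of rank three. Its center $c$ spans $\ker P$. Its row space $V$ is the kernel of the linear form $\ell(v)=v\cdot c$. Let $q$ be the positive definite quadratic form on $V$ for which the rows of $P$ are orthonormal. We identify symmetric matrices with quadratic forms, so that $PQP^\top=I$ means $Q|_V=q$. The standard basis of $\mathbb R^4$ is $b_1,\dots,b_4$.

On $\wedge^2\mathbb R^4=\mathbb R^6$, let $J$ be the matrix of the pairing $\langle u\wedge v,u'\wedge v'\rangle=\det(u,v,u',v')$. It has signature $(3,3)$, and $J^2=I$. We use these classical facts about the Klein quadric:

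- A bivector $\omega$ is decomposable if and only if $\langle\omega,\omega\rangle=0$.
- The totally isotropic 3-subspaces form two disjoint compact families, which $J$ exchanges. The *first* consists of the spaces $\wedge^2V$ with $\dim V=3$, and the *second* of the spaces $v\wedge\mathbb R^4$ with $v\neq0$.
- The intersection $\wedge^2V\cap(v\wedge\mathbb R^4)$ has dimension two if $v\in V$, and zero otherwise.

If $P$ has rows $p_1,p_2,p_3$, let $\Lambda(P)\in\mathbb R^{3\times6}$ have rows $p_2\wedge p_3$, $p_3\wedge p_1$, $p_1\wedge p_2$. The fundamental matrix is $F(P,P')=\Lambda(P)J\Lambda(P')^\top$. Thus $\big(a_ia_jF(P_i,P_j)\big)_{ij}$ is always symmetric, with zero diagonal blocks and rank at most six. Writing $\operatorname{cof}H=\det(H)H^{-\top}$, we have

$$
\Lambda(HP)=\operatorname{cof}(H)\Lambda(P),\quad F(PZ,P'Z)=\det(Z)F(P,P'),\quad F([I\mid -t],[I\mid -t'])=[t-t']_\times.\tag{3}
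$$

**Lemma 1.** *A matrix has constant curvature if and only if it equals $\big(a_ia_jF(P_i,P_j)\big)_{ij}$, where $a_i\ne0$ and $P_iQP_i^\top=I$ for one symmetric $Q$. One may take $\kappa=\det Q$.*

*Proof.* Given (1), use $Q_\kappa$, the cameras of §2.2, and $\operatorname{cof}(\pm R_iN_i^{-1})=R_iN_i/\det N_i$.

Conversely, $Q$ is positive definite on $V_1$. Hence $Q=ZQ_\kappa Z^\top$ for some $Z$ with $\det Z=1$, and $\kappa=\det Q$. Replace $P_i$ by $P_iZ$.

If $\kappa\le0$, then $b_4\notin V_i$, so every center has nonzero last coordinate. If $\kappa>0$, arrange this by a generic isometry of $Q_\kappa$ of determinant one. Now $P_i=H_i[I\mid-t_i]$ and $H_i(I+\kappa t_it_i^\top)H_i^\top=I$. Thus $H_i=\pm R_iN_i^{-1}$, and (3) gives (1). ∎

The next lemma is a form of Kruppa's equations.

**Lemma 2.** *Let $P,P'$ have distinct centers. Then $F(P,P')$ has rank two, and $Pc'$ spans its left kernel. It is essential if and only if $q$ and $q'$ are proportional on $V\cap V'$.*

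*Proof.* Choose a basis $w_1,w_2$ of $V\cap V'$ that is orthonormal for $q$ and orthogonal for $q'$, with $q'$-lengths $l_1,l_2$. After left multiplication by orthogonal matrices, the rows of $P$ are $w_1,w_2,v$ and those of $P'$ are $w_1/l_1,w_2/l_2,v'$. With $\delta=\det(w_1,w_2,v,v')\ne0$,

$$
F(P,P')=\delta\begin{pmatrix}0&-1/l_1&0\\1/l_2&0&0\\0&0&0\end{pmatrix}.\tag{4}
$$

Also $Pc'=(0,0,v\cdot c')^\top$. All three claims follow. ∎

In particular, the distinct epipoles in image $i$ correspond to the distinct lines joining $c_i$ to other centers. These in turn correspond to the distinct planes $V_i\cap V_j$.

The next lemma is essentially the projective characterization of [4, 6]. We include a proof because we need its statement about families.

**Lemma 3.** *Let $E$ be admissible of rank at most six, with at least two distinct epipoles in every image. Then $E$ has three positive and three negative eigenvalues. In any factorization $E_{ij}=A_iJA_j^\top$, the row spaces $X_i$ of the $A_i$ are isotropic 3-subspaces of one family. Consequently $E_{ij}=s_is_jF(P_i,P_j)$ for signs $s_i$ and cameras with distinct centers.*

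*Proof.* Write $E=AJ_0A^\top$ with $J_0$ nonsingular of size $\operatorname{rank}E$. If $x^\top A_i=0$, then $x$ is a multiple of every epipole in image $i$, so $x=0$. Thus $\dim X_i=3$, and $X_i$ is isotropic because $E_{ii}=0$. This forces signature $(3,3)$, so we may take $J_0=J$.

Each $X_j$ is its own $J$-orthogonal complement. Hence $\dim(X_i\cap X_j)=3-\operatorname{rank}E_{ij}=1$ for $i\neq j$, and all the $X_i$ lie in one family. Replacing $A$ by $AJ$ if necessary, we have $X_i=\wedge^2V_i$ with distinct $V_i$. Every $3\times3$ matrix of positive determinant is a cofactor matrix, so (3) gives $A_i=\pm\Lambda(P_i)$. ∎

**Lemma 4.** *Let $P_1,P_2,P_3$ have distinct centers and satisfy $P_iQP_i^\top=I$. Compute $\Delta_{123}$ from the blocks $F(P_i,P_j)$. If the centers are collinear, then $\Delta_{123}=0$. Otherwise $\Delta_{123}=(\det W)^2\det Q$, where $W$ is the basis constructed below.*

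*Proof.* Choose a $Q$-unit vector $w_0\in V_1\cap V_2\cap V_3$. For $\{i,j,k\}=\{1,2,3\}$, complete it to a $Q$-orthonormal basis $w_0,w_k$ of $V_i\cap V_j$. Put $g_i=w_j^\top Qw_k$.

Let $x_i$ and $y_{ij}$ be the coordinate vectors of $w_0$ and $w_k$ in the rows of $P_i$. They are orthonormal, and $y_{ij}\cdot y_{ik}=g_i$. By (4), $\hat E_{ij}=\pm(x_iy_{ji}^\top-y_{ij}x_j^\top)$. Therefore

$$
\hat E_{12}\hat E_{23}=\pm(g_2x_1x_3^\top+y_{12}y_{32}^\top),\qquad
\hat E_{12}\hat E_{23}\hat E_{31}=\pm(g_2x_1y_{13}^\top-g_3y_{12}x_1^\top).
$$

The first matrix has squared Frobenius norm $1+g_2^2$. The square of the second has trace $-2g_1g_2g_3$. Hence

$$
\Delta_{123}=1-g_1^2-g_2^2-g_3^2+2g_1g_2g_3=\det(W^\top QW),\qquad W=(w_0,w_1,w_2,w_3).
$$

If the centers are collinear, the columns of $W$ lie in a plane. Otherwise $\ell_i(w_j)\ne0$ exactly when $i=j$, so $W$ is a basis. ∎

## B. The Classification

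### B.1. Proof of Theorem 1

A matrix of constant curvature has rank at most six, and Lemma 3 then gives equality. Conversely, let $\operatorname{rank}E=6$ and take the cameras of Lemma 3. By Lemma 1, it suffices to rescale the forms $q_i$ so that they extend to a single form $Q$. Such rescalings only change the factors $a_i$.

**Step 1: Scales.** By Lemma 2, $q_i=\mu_{ij}q_j$ on $V_i\cap V_j$, with $\mu_{ij}>0$. Rescale so that $\mu_{1j}=1$ for all $j$. The space $V_1\cap V_i\cap V_j$ contains a nonzero vector, on which all three forms are positive. Evaluating there gives $\mu_{ij}=1$.

**Step 2: A quadrangle.** We claim that there are four centers with no three collinear. Take a line containing the largest number of centers. If that number is two, any four centers will do. Otherwise, Assumption 1 gives two centers off this line. Add two centers of the line that are not collinear with that pair. Label the four cameras $1,\dots,4$.

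We construct $Q$ inductively, starting from any extension of $q_1$. Suppose that $Q|_{V_i}=q_i$ for $i<k\le4$. Then $q_k-Q|_{V_k}$ vanishes on the $k-1$ distinct planes $V_k\cap V_i$. It is therefore divisible on $V_k$ by $\ell_1\cdots\ell_{k-1}$.

For $k=2,3$, extend the quotient to a homogeneous polynomial $h$ on $\mathbb R^4$, and add $\ell_1\cdots\ell_{k-1}h$ to $Q$. For $k=4$ the difference is zero, since it has degree two.

**Step 3: The other cameras.** Call $j$ *matched* if $Q|_{V_j}=q_j$. The same degree argument gives the following rule.

$(\ast)$ If three distinct lines through $c_j$ contain other matched centers, then $j$ is matched.

Suppose that $z$ is unmatched. By $(\ast)$, all matched centers lie on two lines through $c_z$. These must be opposite sides of the quadrangle. So the quadrangle is planar, and $c_z$ is one of its three diagonal points.

By Assumption 1, a third line through $c_z$ contains another center $c_{z'}$. It is unmatched, so it is a second diagonal point. Every matched center lies both on a side through $c_z$ and on a side through $c_{z'}$, and is therefore a vertex. Thus the centers are the four vertices together with two or three diagonal points.

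With two diagonal points, $n=6$ and each image has exactly three epipoles. This contradicts Assumption 2. With three, there are projective coordinates on the plane in which the centers are

$$
(1,\pm1,\pm1),\quad(1,0,0),\quad(0,1,0),\quad(0,0,1).
$$

Repeat Step 2 with the last three points and $(1,1,1)$. The new diagonal points are $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. None is a center, so every camera is now matched. This proves the equivalence, and Lemma 4 gives (a).

**Step 4: Eigenvalues.** First let $\kappa>0$, and rescale to $\kappa=1$. Then $\Pi_i=\Lambda(P_i)^\top\Lambda(P_i)$ is the orthogonal projector onto an isotropic 3-subspace, so $J\Pi_iJ=I-\Pi_i$. Put $Y=\sum_ia_i^2\Pi_i$ and $s=\frac12\sum_ia_i^2$. In an orthonormal eigenbasis of $J$,

$$
JY=\begin{pmatrix}sI&B\\-B^\top&-sI\end{pmatrix}
$$

for some $B$. A singular value decomposition of $B$ splits this into traceless $2\times2$ blocks. Hence $\operatorname{tr}E^k=\operatorname{tr}(JY)^k=0$ for odd $k$.

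For fixed $a_i$ and $t_i$ in (1), $\operatorname{tr}E^k$ depends on $N_i$ only through $N_i^2$. It is thus a polynomial in $\kappa$. It vanishes for $\kappa>0$, so it vanishes identically. This proves (b). ∎

### B.2. Proof of Proposition 1

Write $c_i=(t_i,1)$, so that $q_i=Q_0|_{V_i}$. We perturb one or two forms $q_i$ while keeping them equal on every intersection $V_i\cap V_j$. We then choose nearby cameras whose rows are orthonormal for the new forms. By Lemmas 2 and 3, the resulting matrix is admissible of rank six. We will use

$$
\det(Q_0+s\,\ell_i\ell_j)=s+O(s^2).\tag{5}
$$

Suppose first that Assumption 1 fails at camera $z$. The other centers then lie on exactly two lines through $c_z$. Choose $c_1$ on one and $c_2$ on the other, and add $s\ell_1\ell_2$ to $q_z$. This term vanishes on every $V_z\cap V_j$.

By (5) and Lemma 4, $\Delta_{z12}\neq0$ for small $s\ne0$. Since $n\ge4$, some non-collinear triple avoids $z$, and it still has $\Delta=0$. By Lemmas 1 and 4, the new matrix does not have constant curvature.

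Now suppose that only Assumption 2 fails. No line contains four centers, since a center off it would see four epipoles. So each center lies on exactly two lines containing three centers. There are four such lines, and the six centers are their pairwise intersections. They are coplanar, and we can label them so that

$$
c_z=c_1c_2\cap c_3c_4,\qquad c_{z'}=c_1c_3\cap c_2c_4.
$$

Add $s\ell_1\ell_3$ to $q_z$ and $s'\ell_1\ell_2$ to $q_{z'}$. Agreement with cameras $1,\dots,4$ is preserved. On $V_z\cap V_{z'}$, the forms $\ell_1,\ell_2,\ell_3$ are nonzero multiples of one linear form. A suitable ratio $s'/s$ therefore preserves agreement there too. Now $\Delta_{z13}\ne0=\Delta_{123}$, and we conclude as before. ∎

## C. Proof of Theorem 2

The positive constants $c_0,C$, and those implicit in $O(\cdot)$, depend only on $\tau$ and may change from line to line. Put $\varepsilon_i=\varepsilon_{ii}$ and $\varepsilon_T=\varepsilon_{11}$, so that $\varepsilon_T\le\varepsilon_i\le\varepsilon_{ij}$.

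Fix a sufficiently small $\eta=\eta(\tau)$. If $\varepsilon_T>\eta$, take $E'=E''=0$, which is (1) with all $t_i$ equal. Otherwise call $i$ *good* if $\varepsilon_i\le\eta$. The anchors are good.

It suffices to treat the good cameras. Each remaining camera can be given any pose and a factor $a_i$ so small that its blocks have norm at most one. Their errors are then at most $2\le2\varepsilon_{ij}/\eta$.

**Step 1: An isotropic factorization.** The admissible $12\times12$ matrices satisfying Assumption 3 form a compact set. Let $\mathcal K$ be its subset of rank at most six. Two distinct epipoles exist in each image because $\sigma_3(E_{iT})>0$. So, by Lemma 3, each member of $\mathcal K$ has signature $(3,3)$.

As $\eta\to0$, both $E_{TT}$ and $M_{TT}$ approach $\mathcal K$ uniformly. Thus $M_{TT}$ has signature $(3,3)$ and $\sigma_6(M_{TT})\ge c_0$. Write its pseudoinverse as $BJB^\top$ with $\|B\|\le C$, and set $A_i=M_{iT}B$. Since $\operatorname{rank}M=\operatorname{rank}M_{TT}$, we have $M_{ij}=A_iJA_j^\top$.

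For good $i$, we have $\|A_i\|\le C$. Also $\sigma_3(A_i)\ge c_0$, because $M_{iT}=A_iJA_T^\top$ and $\sigma_3(M_{iT})\ge\tau-2\eta$. Finally, $A_iJA_i^\top=O(\varepsilon_i)$.

The map $A\mapsto AJA^\top$ is a submersion into the symmetric matrices at every $A$ of rank three. By the implicit function theorem, applied uniformly on a compact set, we can move $A_i$ by $O(\varepsilon_i)$ to make its row space $X_i$ isotropic. After doing so,

$$
E_{ij}=A_iJA_j^\top+O(\varepsilon_{ij}).
$$

**Step 2: Projective cameras.** We claim that, for small $\eta$, all good $X_i$ lie in one family. After replacing $A$ by $AJ$ if necessary, this is the first family. We also claim that the unit anchor centers satisfy $|\det(c_1,\dots,c_4)|\ge c_0$.

If not, take a convergent sequence of counterexamples $(A_1,\dots,A_4,A_i)$ with $\eta\to0$. The limiting anchors factor a member of $\mathcal K$. By Lemma 3 they lie in one family, say the first. Their centers are independent, because $e_{12},e_{13},e_{14}$ are.

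Each $E_{ia}$ is singular, so the limiting $X_i$ meets all four spaces $\wedge^2V_a$ nontrivially. If $X_i=v\wedge\mathbb R^4$, then $v\in\bigcap_aV_a=0$, which is impossible. So all five limits lie in the first family. The families are disjoint and compact, and we have a contradiction.

Thus $A_i=\pm\Lambda(P_i)$, where the singular values of $P_i$ lie in $[c_0,C]$. After a well-conditioned change of coordinates of determinant one, the anchor centers are $b_1,\dots,b_4$. Then $V_a=\{x_a=0\}$.

**Step 3: A common form.** Suppose that the lines spanned by a good center $c_i$ and an anchor center $c_a$ make an angle of at least $\pi/4$. Then $l_1,l_2,|\delta|$ in (4) lie in $[c_0,C]$. The matrix $F(P_i,P_a)$ is within $O(\varepsilon_i)$ of an essential matrix, so $l_1-l_2=O(\varepsilon_i)$. Hence

$$
q_i=\mu_{ia}q_a+O(\varepsilon_i)\ \text{ on }V_i\cap V_a,\qquad\mu_{ia}\in[c_0,C].\tag{6}
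$$

Rescale the anchors by bounded factors, as in Step 1 of §B.1, so that $\mu_{ab}=1+O(\varepsilon_T)$. Define the entry $Q_{kl}=q_a(b_k,b_l)$ using any anchor $a\notin\{k,l\}$, with the same choice for $Q_{lk}$. By (6), different choices agree up to $O(\varepsilon_T)$. Therefore $Q|_{V_a}=q_a+O(\varepsilon_T)$.

Let $i$ be good, and suppose by symmetry that the fourth coordinate of $c_i$ is largest in absolute value. Then $x_1,x_2,x_3$ are uniformly well-conditioned coordinates on $V_i$, and (6) applies to $a=1,2,3$. It gives $q_i=\mu_{ia}Q+O(\varepsilon_i)$ on the three coordinate planes of $V_i$.

Evaluating on the coordinate axes shows that the three $\mu_{ia}$ agree up to $O(\varepsilon_i)$. Each coefficient of a ternary quadratic form appears in its restriction to some coordinate plane. Hence

$$
\mu_{i1}P_iQP_i^\top=I+O(\varepsilon_i).\tag{7}
$$

Replace $P_i$ by $(P_iQP_i^\top)^{-1/2}P_i$. Up to a bounded scalar, which we absorb into $a_i$, this is a change of size $O(\varepsilon_i)$. The new cameras satisfy $P_iQP_i^\top=I$, and Lemma 1 gives $E'$.

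**Step 4: Flattening.** If $|\Delta_{123}(E)|>\eta$, take $E''=0$. Otherwise use $\Delta_{123}(E')=\Delta_{123}(E)+O(\varepsilon_T)$.

In Lemma 4, $w_0$ is now a multiple of $b_4$, and $w_0,w_k$ is a $Q$-orthonormal basis of $\operatorname{span}(b_k,b_4)$. The eigenvalues of $Q$ on this plane lie in $[c_0,C]$, so $|\det W|\ge c_0$. It follows that $\det Q=O(|\Delta_{123}|+\varepsilon_T)$.

Since $Q\ge c_0$ on $V_1$, three eigenvalues of $Q$ are at least $c_0$. The fourth is therefore $O(|\Delta_{123}|+\varepsilon_T)$. Set it to zero. Then (7) holds with error $O(\varepsilon_i+|\Delta_{123}|)$, and the same replacement gives a flat matrix $E''$. ∎

## D. Proofs for the Applications

### D.1. Proof of Theorem 3

The columns indexed by $S$ span a space of dimension at most six. By Lemma 3 and Theorem 1, $E_{SS}$ has rank six and constant curvature. Write $E_{SS}=A_SJA_S^\top$, with $A_i=a_i\Lambda(P_i)$ and $P_iQP_i^\top=I$.

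Fix $j\notin S$. The rows of $E_{jS}$ are combinations of those of $E_{SS}$, so $E_{jS}=A_jJA_S^\top$ for some $A_j$. The two distinct epipoles give $\operatorname{rank}A_j=3$. Since $\operatorname{rank}E_{ji}=2$, its row space $X_j$ meets each $\wedge^2V_i$, $i\in S$, in dimension one.

We show that $X_j$ is isotropic. View bivectors as skew $4\times4$ matrices, so that $\wedge^2V_i=\{\Omega:\Omega c_i=0\}$. Let $\Omega_1,\Omega_2,\Omega_3$ be a basis of $X_j$. For any $c\in\mathbb R^4$, the vectors $\Omega_1c,\Omega_2c,\Omega_3c$ are orthogonal to $c$. Their vector product in $\mathbb R^4$ is thus a cubic polynomial map that is everywhere parallel to $c$. It therefore equals $h(c)c$ for a quadratic form $h$.

The form $h$ vanishes at every center in $S$, so $h\equiv0$. Hence every $c$ lies in the kernel of some nonzero $\Omega\in X_j$. For $c\neq0$, such an $\Omega$ is decomposable and has a two-dimensional kernel. If $X_j$ were not isotropic, its decomposable elements would form a set of dimension at most one in $\mathbb P(X_j)$. Their kernels would fill a set of dimension at most three in $\mathbb R^4$, a contradiction.

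So $X_j$ is isotropic, and its one-dimensional intersections place it in the first family. Write $A_j=\pm\Lambda(P_j)$. By Lemma 2, $q_j$ is proportional to $Q$ on each $V_j\cap V_i$ with $i\in S$. The factors agree, as one sees on triple intersections. The centers in $S$ do not lie on two lines, since two lines lie on a quadric. Thus $(\ast)$ shows that $q_j$ is proportional to $Q|_{V_j}$.

By Lemma 1, $E'=AJA^\top$ has constant curvature, and it agrees with $E$ on the stated blocks. Finally, $L$ is the column space of $A$, and $A_S$ has rank six. A vector of $L$ is therefore determined by its coordinates indexed by $S$. So a column of $E$ lies in $L$ exactly when it equals the corresponding column of $E'$. ∎

### D.2. Proof of Theorem 4

We use the rank formula of Katoh and Tanigawa. They prove it for panel-and-hinge frameworks, and we state its projectively dual form.

**Molecular theorem [11].** *Let $G$ be a simple graph and let $c_1,\dots,c_n\in\mathbb R^4$ be generic. The space of $(\omega_i)\in(\wedge^2\mathbb R^4)^n$ such that $\omega_i-\omega_j\in\mathbb R\,c_i\wedge c_j$ on every edge has dimension $6+\operatorname{def}(G)$.*

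For $\kappa=1,0,-1$, let $\mathcal G_\kappa$ be $SO(4)$, $SE(3)$ and the identity component of $SO(3,1)$, respectively. These are six-dimensional groups of $4\times4$ matrices with $gQ_\kappa g^\top=Q_\kappa$ and $\det g=1$. Put $P_0=[I\mid0]$. Every camera with $PQ_\kappa P^\top=I$ is $\pm P_0g$ for some $g\in\mathcal G_\kappa$, and its center is $g^{-1}b_4$.

Let $\varphi(g)$ be the projective class of $F(P_0,P_0g)$, and define

$$
\Phi_\kappa(g_1,\dots,g_n)=\big(\varphi(g_jg_i^{-1})\big)_{ij\in G}.
$$

By Theorem 1 and Lemma 1, $\mathcal Y_6(G)$ is the union of the images of the three maps $\Phi_\kappa$. Their domains are the open dense sets where the centers are distinct and Assumptions 1 and 2 hold. The image of $\Phi_0$ is $\mathcal Y_0(G)$. The dimension of each image is the generic rank of the differential.

**One edge.** Where the two centers are distinct, $\mathcal G_\kappa$ has polar coordinates

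$$
g=\begin{pmatrix}R&0\\0&1\end{pmatrix}\exp(\theta B_u),\qquad B_u=\begin{pmatrix}0&-u\\\kappa u^\top&0\end{pmatrix}.
$$

Here $R\in SO(3)$, $u\in S^2$ and $\theta>0$, with $\theta<\pi$ if $\kappa=1$. By (4),

$$
F(P_0,P_0g)=-s(\theta)\,[u]_\times R^\top,
$$

where $s(\theta)$ is $\sin\theta$, $\theta$ or $\sinh\theta$, respectively.

The map sending $(R,u)$ to the projective class of $[u]_\times R^\top$ is an immersion. Indeed, a kernel vector gives $[\dot u]_\times+[u]_\times[r]_\times=\lambda[u]_\times$ with $\dot u\perp u$, where $r$ is the angular velocity. The symmetric part forces $r=0$, and then $\dot u=0$. Hence $\ker d\varphi_g=\mathbb R\,gB_u$.

**The graph.** Vary $g_i$ in the direction $g_i\xi_i$, with $\xi_i$ in the Lie algebra. This variation lies in $\ker d\Phi_\kappa$ exactly when, on every edge,

$$
\xi_j-\xi_i\in\mathbb R\,g_i^{-1}B_ug_i,\tag{8}
$$

where $u$ is the polar coordinate of $g_jg_i^{-1}$.

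For $\kappa=\pm1$, the map $\xi\mapsto\xi Q_\kappa$ identifies the Lie algebra with $\wedge^2\mathbb R^4$. It sends $g_i^{-1}B_ug_i$ to $\kappa\,(g_i^{-1}b_4)\wedge(g_i^{-1}(u,0))$, which is a nonzero multiple of $c_i\wedge c_j$. The centers range over an open subset of projective space. By the molecular theorem, the generic rank is $6n-6-\operatorname{def}(G)$.

For $\kappa=0$, condition (8) says that $\xi_j-\xi_i$ is a translation along $t_i-t_j$. Since $G$ is connected, all the rotational parts agree. The translational parts form a parallel redrawing. The generic rank is therefore $6n-3-p(G)$.

Letting $\kappa\to0$ in (1) shows that $\mathcal Y_0(G)$ lies in the closure of the image of $\Phi_1$. Its dimension is thus no larger than that of this image, and both formulas follow.

**Parallel rigid graphs.** Let $p(G)=4$, so that every parallel redrawing has the form $v_i=\alpha t_i+\beta$. Consider a partition with $k\ge2$ parts and $m$ crossing edges. The redrawings that are constant on each part form a space of dimension at least $3k-2m$.

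If some part has two vertices, these redrawings have $\alpha=0$, so $2m\ge3(k-1)$. Otherwise $k=n\ge4$ and $2m\ge3n-4$. In both cases $5m\ge6(k-1)$. Hence $\operatorname{def}(G)=0$. ∎
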